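# The Optimal Exponent for Fixed-Precision Fidelity Estimation with Pauli Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case exponent of fidelity estimation with Pauli basis measurements at fixed precision. For every $d$-dimensional target state, $d^{\log_2(3/2)+o(1)}$ copies measured in uniformly random Pauli bases suffice, where $\log_2(3/2)<0.585$. The best previous bound we know of is $d^{0.7716}$. For precision $\varepsilon\le 1/12$, no protocol achieves a smaller exponent, even if it chooses its Pauli bases adaptively and with knowledge of the target. Both statements extend to $\varepsilon=d^{-o(1)}$. Our estimator depends on the target and has exponentially small bias. We make no claim of computational efficiency.

## 1 Introduction

Fidelity estimation asks how well a lab-prepared state $\sigma$ on $N$ qubits matches a known target $\rho$. With Pauli measurements, $O(d)$ copies suffice at fixed precision, where $d=2^N$ [FL11, dSLP11]. Acharya, Dharmavarapu, Liu and Yu [ADLY26] lowered this to $o(d^{0.9675})$ by bounding the variance of the classical shadow estimator [HKP20]. Senge [Sen26] sharpened the bound to $O(d^{0.7716})$.

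The protocol in these two works ignores the target when it chooses its bases. For particular targets this is very wasteful: a stabilizer state needs only a constant number of well-chosen Pauli measurements [FL11]. This leads us to ask:

> *For the hardest targets, does a careful choice of Pauli bases achieve a better exponent than a uniformly random choice?*

At fixed precision it does not, and the common exponent is $\log_2(3/2)$. A better bound on the shadow norm cannot prove this, because the squared shadow norm of some pure states is $\Omega(d^{0.7})$ (Observation 1). We therefore keep the measurements and replace the estimator.

Our starting point is that random Pauli data can imitate a measurement on *any* equator of the Bloch sphere, at a cost of $3/2$ in the second moment. The imitation happens in post-processing, so the equator may depend on the target and on the imitated outcomes of other qubits.

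### 1.1 Problem Setup

A protocol receives a description of $\rho$ and $n$ copies of $\sigma$. Both states may be mixed. It must output $\operatorname{Tr}[\rho\sigma]\pm\varepsilon$ with probability at least $1-\delta$, where $\varepsilon,\delta\in(0,1/2)$. This quantity is the fidelity when $\rho$ is pure.

A *uniform* protocol measures every qubit of every copy in an independent, uniformly random basis from $\{X,Y,Z\}$. An *adaptive* protocol processes the copies one at a time. It chooses each next qubit and its Pauli basis using $\rho$, private randomness and all previous outcomes. Uniform protocols are a special case of adaptive ones.

### 1.2 Results

**Theorem 1 (Fidelity Estimation with Uniform Pauli Bases).** *For every $\gamma>0$ there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$. For every target and every $\varepsilon\ge 2e^{-cN}$, a uniform protocol succeeds with*
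$$n=O\!\left(\frac{(3/2+\gamma)^N}{\varepsilon^2}\log\frac1\delta\right).$$

This follows from a statement about a single copy.

**Theorem 2 (Nearly Unbiased Estimator).** *For every $\gamma>0$ there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$. For every Hermitian $O$ with $\|O\|_1\le1$, there is a real function $f$ of the bases and outcomes of one uniform Pauli measurement such that, for all $\sigma$,*
$$\big|\mathbb E_\sigma f-\operatorname{Tr}[O\sigma]\big|\le e^{-cN},\qquad \mathbb E_\sigma f^2\le(3/2+\gamma)^N .$$

The base $3/2$ cannot be lowered.

**Theorem 3 (Lower Bound for Adaptive Pauli Bases).** *For every $N$ there is a pure target for which every adaptive protocol with $\varepsilon\le1/12$ and $\delta<1/4$ needs*
$$n\ge\frac{(3/2)^N}{72\,\varepsilon^2}\ln\frac1{4\delta}.$$

Letting $\gamma$ tend to zero gives the answer to our question.

**Corollary 1 (Optimal Exponent).** *Fix $\delta<1/4$, and let $\varepsilon=d^{-o(1)}$ be at most $1/12$. The worst-case copy-complexity is $d^{\log_2(3/2)+o(1)}$ for both uniform and adaptive protocols.*

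In the same range of precision, we improve two applications considered in [ADLY26].

**Corollary 2 (Shadow Tomography).** *Let $\varepsilon=d^{-o(1)}$. A uniform protocol estimates any $M$ observables of trace norm at most one, each to within $\varepsilon$, from $d^{\log_2(3/2)+o(1)}\log(M/\delta)$ copies.*

**Corollary 3 (Robust Certification).** *Let $\varepsilon=d^{-o(1)}$ and fix $C>1$. For every pure target, a uniform protocol distinguishes fidelity at least $1-\varepsilon/C$ from fidelity at most $1-\varepsilon$ with $d^{\log_2(3/2)+o(1)}\log(1/\delta)$ copies.*

The upper bounds are asymptotic, and the constant $c$ supplied by our proof is very small. We do not determine the exponent for exactly unbiased estimators, or for $\varepsilon\to0$ at fixed $N$.

## 2 Related work

**Pauli shadows.** The squared Pauli shadow norm of $O$ was bounded by $d\|O\|_2^2$ in [HKP20] and, for positive semidefinite $O$, by $o(d^{0.9675})\|O\|_2^2$ in [ADLY26]. The sharp bound in terms of the Frobenius norm is $(1+1/\sqrt2)^N\|O\|_2^2$ [Sen26]. All three concern the same estimator, which is linear in $O$.

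**Optimized post-processing.** The uniform Pauli measurement is overcomplete, so an observable has many estimators. This freedom is studied in [Zhu14, CMD26], and minimax fidelity estimators for a given target are constructed in [SRS+24, CL26]. Our concern is the best possible worst-case growth in $N$.

**Certification.** Gupta, He and O'Donnell [GHO25] certify every pure state with adaptive single-qubit measurements in arbitrary bases. They choose each axis so that two conditional states have the same outcome distribution, and we borrow this idea. They also prove a $d^{\Omega(1)}$ lower bound for non-adaptive protocols. Our hard target, like theirs, is a superposition of product states.

**Tools.** We use Marton's sequential coupling [Mar86] and the small-error polynomial approximation of OR [KLS96, BCWZ99]. Our progress argument is an energy increment in the spirit of correlation rounding [RT12, BH13], combined with an online-to-batch conversion [CCG04].

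## 3 Technical Overview

Every observable of trace norm one is a convex combination of operators $|a\rangle\langle b|$ with $a,b$ unit vectors. We first discuss product vectors and then entangled ones.

### 3.1 Warm Up with Product States

The shadow estimator of $O$ is $\operatorname{Tr}[O\bigotimes_iS_i]$, where $S_i=3\Pi_i-I$ and $\Pi_i$ projects onto the outcome observed on qubit $i$. Coherences between product states already make its variance too large.

**Observation 1.** *For some pure target and some lab state, the shadow estimator has second moment at least $\frac29(13/8)^N$.*

*Proof.* Let $a,b=\frac{\sqrt3}2|0\rangle\pm\frac12|1\rangle$, and let the lab state be $|0\rangle^{\otimes N}$. In the bases $X,Y,Z$, the value of $|\langle b|S_i|a\rangle|^2$ is $\frac1{16},\frac{28}{16},\frac{49}{16}$, respectively. The mean is $13/8$.

Put $\psi_\varphi=a^{\otimes N}+e^{i\varphi}b^{\otimes N}$. By Parseval's identity in $\varphi$, the second moment of $\langle\psi_\varphi|\bigotimes_iS_i|\psi_\varphi\rangle$ is at least $2(13/8)^N$ for some $\varphi$. Now normalize, using $\|\psi_\varphi\|^2\le3$. ∎

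There is a better way to treat product vectors $a,b$. On each qubit, take an axis perpendicular to the difference of their Bloch vectors. In the resulting basis, $a$ and $b$ have the same product outcome distribution $q$. Up to phases, $|a\rangle\langle b|$ is therefore the matrix $\sqrt q\sqrt q^{\,\top}$.

This matrix is close to a *banded* one, whose entries connect only strings at small Hamming distance (Lemma 4). If the axes are drawn suitably from their equators, the average of such banded operators costs little more than $3/2$ per qubit (Lemma 2).

### 3.2 Variance Analysis for Entangled Targets

For entangled $a,b$, we keep a guess for their Bloch vectors and choose the equators from the guesses. We expand the qubits in random order for as long as the guesses predict the outcomes well. During this time, both outcome distributions can be coupled closely to one product distribution, so a banded approximation is still available.

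When a guess fails, the round ends and we improve the guess on the remaining qubits. Apart from exponentially unlikely outcomes, this happens only a bounded number of times. The bound matters because each round amplifies the errors of later rounds.

These rounds occur only in the construction of the estimator. The experiment itself is the following.

> **P1: Fidelity Protocol** (Uniform Pauli Bases)
>
> **Input.** A description of $\rho$ and $n$ copies of $\sigma$.
>
> **Basis sampling.** Measure each qubit of each copy in a uniformly random Pauli basis.
>
> **Measurement postprocessing.** On each copy, evaluate the function $f$ given by Theorem 2 for $O=\rho$.
>
> **Combining the outcomes.** Return the median of means of these values.

## 4 Preliminaries

### 4.1 States and matrices

Write $P=(P_1,P_2,P_3)=(X,Y,Z)$ and $\Pi(v)=(I+v\cdot P)/2$ for $v\in\mathbb R^3$. Measuring along a unit axis $v$ gives an outcome $x\in\{\pm1\}$ with projector $\Pi(xv)$. When each qubit has been assigned an axis, $|x\rangle$ denotes the corresponding product basis vector.

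The operator norm is $\|\cdot\|$, and $\operatorname{abs}(M)$ is the entrywise absolute value of $M$. A matrix indexed by strings is *$L$-banded* if $M_{xy}=0$ whenever the Hamming distance $\operatorname{dist}(x,y)$ exceeds $L$. For any operators $E_{xy}$, the triangle inequality gives
$$\Big\|\sum_{x,y}M_{xy}|x\rangle\langle y|\otimes E_{xy}\Big\|\le\|\operatorname{abs}(M)\|\cdot\max_{x,y}\|E_{xy}\|.\tag{1}$$

### 4.2 Estimators and their cost

We record a basis and its outcome as an element of $\mathcal U=\{\pm e_1,\pm e_2,\pm e_3\}$. For $f:\mathcal U^m\to\mathbb C$, let
$$\mathcal M(f)=3^{-m}\sum_{u\in\mathcal U^m}f(u)\bigotimes_i\Pi(u_i),$$
so that $\mathbb E_\sigma f=\operatorname{Tr}[\sigma\mathcal M(f)]$. Define
$$\operatorname{cost}(O)=\min\big\{\|\mathcal M(|f|^2)\|^{1/2}:\mathcal M(f)=O\big\}.$$
Thus $\operatorname{cost}(O)^2$ is the least worst-case second moment of an unbiased estimator of $O$.

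On one qubit, the function $f(\pm e_k)=3(\alpha_k\pm\beta_k)$ satisfies
$$\mathcal M(f)=\Big(\sum_k\alpha_k\Big)I+\beta\cdot P,\qquad 
\mathbb E_{\Pi(r)}|f|^2=3\sum_k\big(|\alpha_k|^2+|\beta_k|^2+2r_k\operatorname{Re}\bar\alpha_k\beta_k\big).\tag{2}$$

**Observation 2.** *The cost has the following properties.*

1. *It is a norm, and $\operatorname{cost}(A\otimes B)\le\operatorname{cost}(A)\operatorname{cost}(B)$.*
2. *A traceless single-qubit operator has $\operatorname{cost}(O)\le\sqrt{3/2}\,\|O\|_2$.*
3. *Unit vectors $a,b$ on $m$ qubits have $\operatorname{cost}(|a\rangle\langle b|)\le4^m$.*

*Proof.* For the first claim, use Minkowski's inequality and products of estimators. For the second, set $\alpha=0$ in (2). For the third, expand in the $4^m$ Pauli strings. Each has cost at most $3^{m/2}$ and a coefficient of modulus at most $2^{-m}$. ∎

### 4.3 The covariant measurement

The following measurement is used only in the analysis. Apply the POVM $2\Pi(u)\,du$ to a qubit, where $du$ is the uniform probability measure on the sphere, and output $\omega=3u$. The mean of $\omega$ is the Bloch vector of the qubit.

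**Observation 3.** *For a unit axis $v$, the value $v\cdot\omega$ can be generated by measuring along $v$ and applying independent classical noise to the outcome $x$. Its conditional mean is then $x$.*

*Proof.* Averaging $2\Pi(u)$ over the circle $v\cdot u=z$ gives $(1+z)\Pi(v)+(1-z)\Pi(-v)$. So we may draw $z\in[-1,1]$ with density $(1+xz)/2$ and output $3z$. ∎

### 4.4 Concentration

We use the Azuma–Hoeffding inequalities [Hoe63, Azu67]. A sum of $t$ martingale differences in $[-K,K]$ deviates from its mean by at least $z$ with probability at most $2e^{-z^2/(2tK^2)}$. The same bound holds for a sum of $t$ samples drawn without replacement from a list of numbers in $[-K,K]$.

## 5 The Fidelity Protocol

### 5.1 Variance analysis

*Proof of Theorem 1 and Corollaries 2 and 3, assuming Theorem 2.* The estimator in P1 has bias at most $\varepsilon/2$ and variance at most $(3/2+\gamma)^N$. Median of means finds its expectation to within $\varepsilon/2$ with the stated number of copies.

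For Corollary 2, use the same data for all observables and take a union bound. For Corollary 3, estimate the fidelity to within $(1-1/C)\varepsilon/3$. In both cases $\varepsilon=d^{-o(1)}$, so the precision requirement holds for every fixed $\gamma$ once $N$ is large. ∎

The rest of this section proves Theorem 2.

### 5.2 Simulating equatorial measurements

For a unit vector $w\in\mathbb R^3$, project the three Pauli axes onto $w^\perp$:
$$s_k=\sqrt{1-w_k^2},\qquad v_k=\frac{e_k-w_kw}{s_k}.$$
If $s_k=0$, let $v_k$ be any unit vector in $w^\perp$. Since $\sum_ks_k^2=2$, choosing $v_k$ with probability $s_k^2/2$ defines a distribution $\mathcal D(w)$ on axes perpendicular to $w$. Measuring along such a random axis is the POVM
$$F_{k,x}=\tfrac12s_k^2\,\Pi(xv_k),\qquad k\in\{1,2,3\},\ x\in\{\pm1\}.$$

**Lemma 1 (Equatorial Simulation).** *For any operators $B_{k,x}$ on further qubits,*
$$\operatorname{cost}\Big(\sum_{k,x}F_{k,x}\otimes B_{k,x}\Big)\le\sqrt{3/2}\;\max_{k,x}\operatorname{cost}(B_{k,x}).$$

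*Proof.* We begin with scalars $o_{k,\pm}=y_k\pm z_k$. In (2), choose
$$\alpha_k=\tfrac12s_k^2y_k,\qquad \beta_k=\tfrac12(s_kz_k-\tau w_k),\qquad\text{where }\tau=\sum_kw_ks_kz_k .$$
Then $\beta=\frac12\sum_ks_k^2z_kv_k$, and so $\mathcal M(f)=\sum_{k,x}o_{k,x}F_{k,x}$.

We have $4|\beta|^2=\sum_ks_k^2|z_k|^2-|\tau|^2$ and $s_k^4=s_k^2-s_k^2w_k^2$. Substituting these into (2) and completing squares gives
$$\begin{aligned}
\tfrac43\,\mathbb E_{\Pi(r)}|f|^2={}&\sum_ks_k^2\big(|y_k|^2+|z_k|^2+2s_kr_k\operatorname{Re}\bar y_kz_k\big)\\
&-\sum_ks_k^2|w_ky_k+r_k\tau|^2-\Big(1-\sum_ks_k^2r_k^2\Big)|\tau|^2 .
\end{aligned}$$
The second line is nonpositive for $|r|\le1$. Therefore
$$\mathcal M(|f|^2)\preceq\tfrac32\sum_{k,x}|o_{k,x}|^2G_{k,x},\qquad G_{k,x}=\tfrac12s_k^2\,\Pi(xs_ke_k).$$
The operators $G_{k,x}$ are positive semidefinite and sum to $I$.

Now let $f_{k,x}$ be an optimal estimator of $B_{k,x}$. For each outcome $u'$ on the further qubits, apply the scalar construction with $o_{k,x}=f_{k,x}(u')$. The resulting function $f$ satisfies
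$$\mathcal M(f)=\sum_{k,x}F_{k,x}\otimes B_{k,x},\qquad 
\mathcal M(|f|^2)\preceq\tfrac32\sum_{k,x}G_{k,x}\otimes\mathcal M(|f_{k,x}|^2).$$
The last operator is at most $\frac32\max_{k,x}\operatorname{cost}(B_{k,x})^2\cdot I$. ∎

**Lemma 2 (Cost of Banded Operators).** *Give $t$ qubits independent axes, each drawn from a distribution of the form $\mathcal D(w)$. For each list $v$ of axes, let $B^v_{xy}$ be operators on further qubits that have cost at most $C$ and vanish when $\operatorname{dist}(x,y)>L$. Then, for $0<\xi<1$,*
$$\operatorname{cost}\Big(\mathbb E_v\sum_{x,y}|x\rangle\langle y|\otimes B^v_{xy}\Big)\le C\,(3/2)^{t/2}(1+2\xi)^t\,\xi^{-L}.$$

*Proof.* Fix the set $D$ on which $x$ and $y$ differ, and remove the $t$ qubits one at a time. A qubit outside $D$ contributes a factor $\sqrt{3/2}$ by Lemma 1. A qubit in $D$ contributes $2\sqrt{3/2}$ by Observation 2, since for each axis there are two traceless matrix units. Finally,
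$$\sum_{|D|\le L}2^{|D|}\le\xi^{-L}\sum_D(2\xi)^{|D|}=\xi^{-L}(1+2\xi)^t.\qquad∎$$

### 5.3 Improving a guess

Fix $\xi\in(0,1/3)$ and set
$$R=\lceil65/\xi^2\rceil,\qquad\zeta=\xi/R,\qquad m_0=\lceil\xi N\rceil .$$
From here on $N$ is large. Constants hidden in $\Omega(N)$ depend only on fixed parameters, never on the states or the axes.

Let $a$ be a unit vector on a set $U$ of qubits. A *guess* is a list $h=(h_i)_{i\in U}$ of vectors in $\mathbb R^3$. Measure every qubit covariantly and define
$$\operatorname{score}_U(h)=\operatorname*{avg}_{i\in U}\big(2h_i\cdot\omega_i-|h_i|^2\big).$$
The guess has *quality $(\lambda,\eta)$ for $a$* if $\Pr[\operatorname{score}_U(h)<\lambda]\le\eta$. Bloch vectors have length at most one, so
$$\mathbb E\operatorname{score}_U(h)\le1.\tag{3}$$

**A round.** Suppose $m_0<|U|\le N$, and put $t_*=|U|-m_0$. Fix an axis $v_i$ for each qubit. Let $x$ be the outcome of measuring all of $a$ along these axes, and let $\pi$ be an independent, uniformly random ordering of $U$. Write $U_t=U\setminus\{\pi_1,\dots,\pi_t\}$.

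For $i\in U_{s-1}$, the guessed mean and the true conditional mean of $x_i$ are
$$\mu_i=h_i\cdot v_i,\qquad \nu_i^s=\mathbb E\big[x_i\mid \pi_1,\dots,\pi_{s-1},\,x_{\pi_1},\dots,x_{\pi_{s-1}}\big].$$
Let $T$ be the first $t$ with $\zeta N\le t<t_*$ such that
$$\sum_{s\le t}|\nu^s_{\pi_s}-\mu_{\pi_s}|\ge\xi t.\tag{4}$$
If there is no such $t$, let $T=t_*$. Given $\pi$, the events $T=t$ and $T>t$ depend only on the first $t$ outcomes. When $t$ is understood, $a_x$ denotes the normalized state on $U_t$ after these outcomes. Strings of probability zero are ignored throughout.

**Lemma 3 (Progress).** *Let $h$ have quality $(\lambda,\eta)$ for $a$, with all $|h_i|\le R$. There is $\eta'=(\eta+e^{-\Omega(N)})^{1/2}$ such that, for each $t<t_*$, both of the following hold with probability at least $1-\eta'$ over $\pi$ and the first $t$ outcomes.*

1. *The restriction of $h$ to $U_t$ has quality $(\lambda-\xi^2/16,\eta')$ for $a_x$.*
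2. *If $T=t$, some guess $h^+$ with $|h_i^+-h_i|\le1$ has quality $(\lambda+\xi^2/8,\eta')$ for $a_x$.*

*Proof.* Measure the first $t$ qubits along their axes and the rest covariantly. Given $\pi$, the outcomes on $U_t$ have the same marginal law as if all qubits had been measured covariantly. Also, $U_t$ is a uniformly random subset of $U$ of size at least $\xi N$. The bound for sampling without replacement gives
$$\Pr\big[\operatorname{score}_{U_t}(h)<\lambda-\xi^2/16\big]\le\eta+e^{-\Omega(N)}.\tag{5}$$

For the second claim we may assume $t\ge\zeta N$. Define
$$b_i^s=\operatorname{sign}(\nu_i^s-\mu_i),\qquad Y_i^s=b_i^s(x_i-\mu_i),\qquad g_i=\frac1t\sum_{s\le t}b_i^s\quad(i\in U_t).$$
The numbers $g_i\in[-1,1]$ are determined by $\pi$ and the first $t$ outcomes. By Observation 3, we may generate the values $v_i\cdot\omega_i$ on $U_t$ from the full string $x$. Consider the five quantities
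$$Z_1=\frac1t\sum_{s\le t}|\nu^s_{\pi_s}-\mu_{\pi_s}|,\qquad Z_2=\frac1t\sum_{s\le t}Y^s_{\pi_s},\qquad Z_3=\frac1t\sum_{s\le t}\operatorname*{avg}_{i\in U_{s-1}}Y_i^s,$$
$$Z_4=\frac1t\sum_{s\le t}\operatorname*{avg}_{i\in U_t}Y_i^s=\operatorname*{avg}_{i\in U_t}g_i(x_i-\mu_i),\qquad Z_5=\operatorname*{avg}_{i\in U_t}g_i(v_i\cdot\omega_i-\mu_i).$$
All summands are bounded by $R+3$. Consecutive quantities differ by at most $\xi/8$, except with probability $e^{-\Omega(N)}$, for the following reasons.

- Given $\pi$, the difference $Z_2-Z_1$ is an average of $t$ martingale differences in the outcomes.
- Given the full string $x$, the list $Y^s$ is determined by $\pi_1,\dots,\pi_{s-1}$, and $\pi_s$ is uniform in $U_{s-1}$. So $Z_2-Z_3$ is an average of $t$ martingale differences in $\pi$.
- Given $x$ and $\pi_1,\dots,\pi_{s-1}$, the set $U_t$ is a uniform subset of $U_{s-1}$. A union bound over $s$ controls $Z_4-Z_3$.
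- Given $x$ and $\pi$, the difference $Z_5-Z_4$ is an average of at least $\xi N$ independent centered variables.

If $T=t$, then $Z_1\ge\xi$. Hence
$$\Pr[T=t,\ Z_5<\xi/2]\le e^{-\Omega(N)}.\tag{6}$$
This event involves only $\pi$, the first $t$ outcomes and the values $v_i\cdot\omega_i$. So (6) also holds in the experiment used for (5).

Set $h_i^+=h_i+\frac\xi2g_iv_i$. When $Z_5\ge\xi/2$,
$$\operatorname{score}_{U_t}(h^+)-\operatorname{score}_{U_t}(h)\ge\xi Z_5-\xi^2/4\ge\xi^2/4 .$$
Let $(\eta')^2$ be the sum of the bounds in (5) and (6), and condition on $\pi$ and the first $t$ outcomes. By Markov's inequality, the conditional probability of the union of these two events exceeds $\eta'$ with probability at most $\eta'$. Otherwise both claims hold. ∎

### 5.4 Banded approximation of a round

We first treat product distributions. The proof of the next lemma is deferred to Section 7.

**Lemma 4 (Banded Projector).** *Fix $\theta>0$. For every product distribution $q$ on $\{\pm1\}^t$ with $t\le N$, there is a $\theta N$-banded matrix $A$ with*
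$$\|A-\sqrt q\sqrt q^{\,\top}\|\le e^{-\Omega(N)},\qquad\|\operatorname{abs}(A)\|\le e^{\theta N}.$$

Now run a round for two vectors $a,b$ on $U$, with the same axes and the same ordering. Let their guesses be $h,h'$ and their stopping times be $T,T'$. Let $p,p'$ be the laws of their first $t$ outcomes. For a set $\mathcal X$ of strings, write $p_{\mathcal X}=p\cdot\mathbf 1_{\mathcal X}$.

**Lemma 5 (Banded Round).** *Fix $0<\theta\le\zeta$, an ordering $\pi$ and $t\le t_*$. Suppose that $h_i\cdot v_i=h_i'\cdot v_i$ for all $i$. For any $\mathcal X\subseteq\{T\ge t\}$ and $\mathcal Y\subseteq\{T'\ge t\}$, there is a $(2\xi t+5\zeta N)$-banded matrix $M$, supported on $\mathcal X\times\mathcal Y$, with*
$$\Big\|M-\sqrt{p_{\mathcal X}}\sqrt{p'_{\mathcal Y}}^{\,\top}\Big\|\le e^{-\Omega(N)},\qquad\|\operatorname{abs}(M)\|\le e^{\theta N}.$$

*Proof.* Let $q$ be the product distribution on the first $t$ qubits whose means are the $\mu_i$ clipped to $[-1,1]$. By assumption, $q$ is the same for $a$ and $b$.

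Couple $x\sim p$ with $z\sim q$ one coordinate at a time, using an optimal coupling of the two conditional laws at each step. Call the joint law $\Gamma$. The conditional probability of a mismatch at step $s$ is at most $\min\{1,|\nu^s_{\pi_s}-\mu_{\pi_s}|\}$.

If $T\ge t$, then either $t-1<\zeta N$ or (4) fails at $t-1$. In both cases the mismatch probabilities sum to at most $\xi t+\zeta N+1$. Azuma's inequality gives
$$\Gamma\big[T\ge t,\ \operatorname{dist}(x,z)>\xi t+2\zeta N\big]\le e^{-\Omega(N)}.\tag{7}$$

Consider the nonnegative matrix with entries $\Gamma(x,z)/\sqrt{p(x)q(z)}$, where $0/0=0$. It has norm at most one by Cauchy–Schwarz. Obtain $K$ from it by keeping only the entries with $x\in\mathcal X$ and $\operatorname{dist}(x,z)\le\xi t+2\zeta N$. Then $\|K\|\le1$, and (7) gives
$$\|K\sqrt q-\sqrt{p_{\mathcal X}}\|^2=\sum_{x\in\mathcal X}p(x)\,\Gamma\big[\operatorname{dist}(x,z)>\xi t+2\zeta N\mid x\big]^2\le e^{-\Omega(N)} .$$

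Define $K'$ in the same way for $b$, and take $M=KAK'^{\top}$ with $A$ from Lemma 4. This matrix is within $e^{-\Omega(N)}$ of $(K\sqrt q)(K'\sqrt q)^\top$, which gives the first bound. Band widths add under multiplication, and $\operatorname{abs}(M)\le K\operatorname{abs}(A)K'^\top$ entrywise. The remaining claims follow. ∎

### 5.5 Putting it all together

Let $\kappa=\sqrt{3/2}\,(1+2\xi)\,\xi^{-2\xi}$. Call unit vectors $a,b$ on $m\in[m_0,N]$ qubits an *$(r,c)$-pair* if they have guesses $h,h'$ of qualities $(\lambda,e^{-cN})$ and $(\lambda',e^{-cN})$ such that
$$|h_i|,|h_i'|\le r\ \text{ for all }i,\qquad\lambda+\lambda'\ge r\xi^2/16 .$$

**Lemma 6 (Recursion).** *For every $r\in\{0,\dots,R\}$ and $c>0$, there is $c'>0$ such that the following holds for large $N$. Every $(r,c)$-pair on $m$ qubits admits an operator $O$ with*
$$\big\|O-|a\rangle\langle b|\big\|\le e^{-c'N},\qquad\operatorname{cost}(O)\le4^{m_0}\,\kappa^{m-m_0}\,\xi^{-7\zeta N(R-r)} .$$

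*Proof.* We use downward induction on $r$. If $r=R$, one of $\lambda,\lambda'$ exceeds $2$. Scores are always at least $-(6R+R^2)$, so this contradicts (3) for large $N$. There are thus no $(R,c)$-pairs.

Let $r<R$. If $m=m_0$, take $O=|a\rangle\langle b|$ and use Observation 2. Otherwise, let $w_i$ be a unit vector parallel to $h_i-h_i'$, chosen arbitrarily if the difference is zero. Draw independent axes $v_i\sim\mathcal D(w_i)$ and an independent uniform ordering $\pi$. Then $h_i\cdot v_i=h_i'\cdot v_i$ for every $i$. We approximate $|a\rangle\langle b|$ for each $(v,\pi)$, and let $O$ be the average of these approximations.

**Splitting at the first stop.** For $1\le t\le t_*$, consider the two rectangles of length-$t$ strings
$$\mathcal X\times\mathcal Y=\{T=t\}\times\{T'\ge t\}\qquad\text{and}\qquad\mathcal X\times\mathcal Y=\{T>t\}\times\{T'=t\}.$$
Every pair of full strings has its prefixes in exactly one of these rectangles. So $|a\rangle\langle b|$ is a sum of at most $2N$ terms of the form
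$$\sum_{x\in\mathcal X,\,y\in\mathcal Y}\sqrt{p(x)p'(y)}\;|x\rangle\langle y|\otimes|a_x\rangle\langle b_y| .\tag{8}$$

**Removing bad outcomes.** For $t<t_*$, delete from $\mathcal X$ and $\mathcal Y$ the strings on which the conclusion of Lemma 3 fails. This changes (8) in norm by at most $\sqrt{p(\text{deleted})}+\sqrt{p'(\text{deleted})}$. By Jensen's inequality, the average of this over $\pi$ is at most $2\sqrt{\eta'}=e^{-\Omega(N)}$.

For each remaining $(x,y)$, use the second claim of Lemma 3 on a side that has stopped, and the first claim on the other side. The sum of the two thresholds increases by $\xi^2/8-\xi^2/16=\xi^2/16$. Hence $(a_x,b_y)$ is an $(r+1,c_1)$-pair, where $c_1>0$ depends only on $c$ and $\xi$.

By induction, there are $c_2>0$ and operators $O_{xy}$ with
$$\big\|O_{xy}-|a_x\rangle\langle b_y|\big\|\le e^{-c_2N},\qquad\operatorname{cost}(O_{xy})\le C_t:=4^{m_0}\kappa^{m-t-m_0}\xi^{-7\zeta N(R-r-1)} .$$
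For $t=t_*$, only $m_0$ qubits remain, and $O_{xy}=|a_x\rangle\langle b_y|$ satisfies the same bounds.

**Replacing each term.** Apply Lemma 5 to the reduced sets $\mathcal X,\mathcal Y$ with $\theta=\min\{\zeta,c_2/2\}$. Replace (8) by
$$\sum_{x,y}M_{xy}\,|x\rangle\langle y|\otimes O_{xy}.\tag{9}$$

**Error.** The maps $|x\rangle\mapsto|x\rangle|a_x\rangle$ and $|y\rangle\mapsto|y\rangle|b_y\rangle$ are isometries. So changing the coefficients of (8) to $M_{xy}$ introduces an error of $e^{-\Omega(N)}$. By (1), substituting $O_{xy}$ for $|a_x\rangle\langle b_y|$ adds at most $e^{\theta N}e^{-c_2N}\le e^{-c_2N/2}$. Summing over the at most $2N$ terms and averaging over $(v,\pi)$ gives
$$\big\|O-|a\rangle\langle b|\big\|\le e^{-\Omega(N)}.$$

**Cost.** Fix $\pi$, $t$, one of the two types of rectangle, and the axes on $U_t$. The first $t$ axes are still independent, with laws $\mathcal D(w_i)$. Also $|M_{xy}|\le e^{\zeta N}$. By Lemma 2, the average of (9) over these axes has cost at most
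$$e^{\zeta N}C_t\,(3/2)^{t/2}(1+2\xi)^t\,\xi^{-2\xi t-5\zeta N}=e^{\zeta N}\,\xi^{-5\zeta N}\,\kappa^tC_t .$$
The cost is a norm, so this bound survives averaging over $\pi$ and the other axes. Finally, sum over the terms and use $2Ne^{\zeta N}\le\xi^{-2\zeta N}$, which holds for large $N$. ∎

*Proof of Theorem 2.* With zero guesses, any two unit vectors on $N$ qubits form a $(0,1)$-pair. Since $R\zeta=\xi$, Lemma 6 approximates every $|a\rangle\langle b|$ to within $e^{-c'N}$ by an operator of squared cost at most
$$16^{m_0}\kappa^{2N}\xi^{-14\xi N}\le16\Big[\tfrac32\,(1+2\xi)^2\,16^{\xi}\,\xi^{-18\xi}\Big]^N .$$
The bracket tends to $3/2$ as $\xi\to0$. Choose $\xi$ so that it is less than $3/2+\gamma$. The factor $16$ is then absorbed for large $N$.

By the singular value decomposition and convexity, the same two bounds hold for every operator of trace norm at most one. Let $f$ be the real part of an optimal estimator of the approximating operator. For a Hermitian observable, taking the real part increases neither the bias nor the second moment. ∎

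## 6 Lower Bound for Adaptive Pauli Measurements

The hard target is a GHZ state whose local axis is equally far from all three Pauli axes.

*Proof of Theorem 3.* Let $|{\uparrow}\rangle,|{\downarrow}\rangle$ be the eigenvectors of $(X+Y+Z)/\sqrt3$. Let
$$g_\pm=\frac{|{\uparrow}\rangle^{\otimes N}\pm|{\downarrow}\rangle^{\otimes N}}{\sqrt2},$$
and take $\rho=|g_+\rangle\langle g_+|$. For $0\le s\le1/4$, define the state
$$\sigma_s=\frac I{2d}+\Big(\frac14+s\Big)|g_+\rangle\langle g_+|+\Big(\frac14-s\Big)|g_-\rangle\langle g_-| .$$
The fidelities of $\sigma_s$ and $\sigma_0$ differ by $s$. With $s=3\varepsilon$, a successful protocol distinguishes them with error at most $\delta$ under each.

Every single-qubit Pauli eigenvector $u$ satisfies $|\langle u|{\uparrow}\rangle\langle{\downarrow}|u\rangle|^2=1/6$. Hence every product $\ell$ of Pauli eigenvectors satisfies
$$|\langle\ell|\sigma_s-\sigma_0|\ell\rangle|\le2s\,6^{-N/2},\qquad\langle\ell|\sigma_0|\ell\rangle\ge\frac1{2d}.$$

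We may assume that all qubits are measured. Given the private randomness and the outcomes on earlier copies, the measurement of one copy is a decision tree with $d$ leaves. Each leaf is such a product vector. The Kullback–Leibler divergence for that copy is at most its $\chi^2$ divergence, which is at most
$$d\cdot4s^26^{-N}\cdot2d=72\,\varepsilon^2(2/3)^N .$$

By the chain rule, the full transcripts have divergence $D\le72n\varepsilon^2(2/3)^N$. The Bretagnolle–Huber inequality [BH79] says that the two error probabilities of any test sum to at least $\frac12e^{-D}$. Thus $D\ge\ln\frac1{4\delta}$, as required. ∎

## 7 Proof of the Banded Projector Lemma

*Proof of Lemma 4.* We use the polynomial construction of [KLS96]; see also [BCWZ99]. Fix a small $\beta>0$, and let $D=\lceil\beta N\rceil$ and $\ell=\lceil\beta^4N\rceil$. With $\mathsf T_D$ the Chebyshev polynomial of degree $D$, put
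$$\phi(k)=\prod_{j=1}^{\ell}\Big(1-\frac kj\Big)\cdot\frac{\mathsf T_D\big(\frac{N-k}{N-\ell}\big)}{\mathsf T_D\big(\frac N{N-\ell}\big)} .$$
For large $N$, its degree is at most $2\beta N$. It satisfies $\phi(0)=1$ and $\phi(1)=\dots=\phi(\ell)=0$.

Recall that $|\mathsf T_D|\le1$ on $[-1,1]$ and that $\mathsf T_D(1+z)\ge\frac12(1+\sqrt z)^D$ for $z\ge0$. For integers $\ell<k\le N$, this gives
$$|\phi(k)|\le2\binom N\ell(1+\beta^2)^{-\beta N}=e^{-\Omega(N)},$$
because $\beta^4\log(1/\beta)=o(\beta^3)$ as $\beta\to0$.

Let $L_i=I-\sqrt{q_i}\sqrt{q_i}^{\,\top}$ act on coordinate $i$. These are commuting projectors. Their sum $L$ has integer eigenvalues in $[0,N]$, and its kernel is spanned by $\sqrt q$. Hence $A=\phi(L)$ is within $e^{-\Omega(N)}$ of $\sqrt q\sqrt q^{\,\top}$.

Write $\phi(k)=\sum_jc_j\binom kj$. The coefficient $c_j$ is the $j$-th finite difference of $\phi$ at zero, so $|c_j|\le2^j$. Since the $L_i$ are commuting projectors,
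$$A=\sum_{|S|\le2\beta N}c_{|S|}\prod_{i\in S}L_i .$$
Each product is $|S|$-banded. Its entrywise absolute value has norm one, because it is a tensor product of identities and rank-one projectors. So $A$ is $2\beta N$-banded, and
$$\|\operatorname{abs}(A)\|\le\sum_{j\le2\beta N}\binom Nj2^j .$$
For $\beta$ small enough in terms of $\theta$, we have $2\beta\le\theta$ and the sum is at most $e^{\theta N}$. ∎
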